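# Feasible Sets for Variational Inequalities with Diagonally Dominant Maps and P-Functions: Existence, Uniqueness, and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inequalities with continuous uniform diagonally dominant functions or uniform P-functions are known to be solvable on rectangular sets. We determine all the feasible sets with this property in two settings: Lipschitz maps on arbitrary closed convex sets, and continuous maps on closed convex semialgebraic sets. In both, every map of the class gives a solvable problem if and only if no map of the class has an exceptional family. Among all closed convex sets, diagonal dominance guarantees a unique solution exactly on the octagons, which are defined by inequalities $\pm x_i\le\beta$ and $\pm x_i\pm x_j\le\beta$. For powers $Y^m$ of a fixed compact convex set, the same condition decides tractability. If $Y$ is an octagon, well-conditioned Lipschitz problems are solved by a dimension-independent number of projection steps. For every other $Y$, they are PPAD-hard at constant accuracy, even for affine maps.

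**Key Words.** Variational inequalities, exceptional families, diagonal dominance, P-functions, accretive maps, computational complexity.

## 1. Introduction

Two kinds of hypotheses are commonly used to show that a variational inequality is well posed. Strong monotonicity works on every closed convex set. Coordinatewise hypotheses, such as diagonal dominance and the P-property, cover many nonmonotone models, but they come with a restriction on the feasible set.

The restriction is visible in the work of Zhao, Han, and Qi (Ref. 1). Building on Smith (Ref. 2) and on Isac, Bulavski, and Kalashnikov (Ref. 3), they proved that a continuous variational inequality without an exceptional family is solvable. All their criteria for excluding such families apply to general convex constraints, with one exception. Their Theorem 3.6, on uniform P-functions and on the uniform diagonally dominant functions introduced in that paper, requires a rectangular set. Rectangles, or Cartesian products with a corresponding block hypothesis on the map, are also the setting of Refs. 4–7. Iterative methods for monotone maps in non-Euclidean norms are studied in Ref. 8.

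We ask on which sets the coordinatewise hypotheses actually work, and whether exceptional families detect all of these sets. There are three answers.

(i) *Existence.* All Lipschitz uniform diagonally dominant functions give solvable problems on a closed convex set if and only if its recession cone is closed under truncation of coordinates. For Lipschitz uniform P-functions, the cone must be rectangular. For merely continuous maps the recession cone is not enough, and we find the exact conditions when the set is semialgebraic. In each case, the condition is equivalent to the absence of exceptional families throughout the class.

(ii) *Uniqueness.* Uniform diagonal dominance of a continuous map guarantees exactly one solution precisely on octagons. The uniform P-property does so precisely on rectangular sets.

(iii) *Complexity.* On powers of a compact convex set $Y$, affine problems become PPAD-hard exactly when the strength of the interactions exceeds the uniqueness threshold. The hard range contains strictly diagonally dominant problems unless $Y$ is an octagon. For nonlinear Lipschitz maps we also obtain an unconditional dichotomy between polynomially and exponentially many deterministic function evaluations.

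The Lipschitz existence theorem and the uniqueness theorem are proved for strongly accretive maps in an arbitrary norm. Diagonal dominance is the case of the max norm.

Several earlier results are close to these. Robinson (Ref. 9) characterized unique solvability for one matrix and one polyhedron by coherent orientation. Sufficient conditions for existence in terms of recession cones are standard (Ref. 6), and the main point of (i) is that our conditions are also necessary. Németh and Németh (Ref. 10) used tangent hyperplanes to describe sets with order-preserving projections, and Theorem 4.1 contains a metric analogue of their description. Yang and Barber (Ref. 11) found the norms in which the projection onto the isotonic cone is nonexpansive. The name octagon comes from program analysis (Ref. 12). General variational inequalities are PPAD-hard, while polynomial algorithms exist under the Minty condition; see Ref. 13 and its references. Our complexity results use the fixed-point results of Refs. 14–16. We are not aware of an earlier classification of the feasible sets in (i), (ii), or (iii).

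Section 2 collects the definitions and three lemmas. Sections 3, 4, and 5 treat existence, uniqueness, and complexity. Section 6 states what remains open.

## 2. Exceptional Families and Euclidean Projections

Throughout, $X\subset R^n$ is nonempty, closed, and convex. Problem VI$(X,F)$ asks for $x\in X$ with

$$(y-x)^TF(x)\ge0,\qquad\forall y\in X.$$

Equivalently, $-F(x)\in N_X(x)$, where $N_X(x)$ is the normal cone. We write $K$ for the recession cone of $X$. The symbol $P_X$ always denotes the Euclidean projection, so that $P_X(x+\nu)=x$ for $\nu\in N_X(x)$. A set is *rectangular* if it is a product of closed intervals, possibly unbounded or degenerate. The *truncation* $\tau_R$ is the projection onto $[-R,R]^n$.

Let $\|\cdot\|$ be any norm, and let $J(d)$ be its subdifferential at $d$:

$$J(d)=\{\xi:\ \xi^Td=\|d\|,\ \xi^Tu\le\|u\|\text{ for all }u\}.$$

By the formula for the directional derivative of a convex function,

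$$\|d+tv\|\ge\|d\|\text{ for all }t>0\iff\xi^Tv\ge0\text{ for some }\xi\in J(d).\tag{1}$$

**Definition 2.1.** In each of the following, $c>0$ is a constant and $x,y$ range over the domain of $F$.

(a) $F$ is *strongly accretive* if $\xi^T(F(x)-F(y))\ge c\|x-y\|$ for all $\xi\in J(x-y)$.

(b) $F$ is a *uniform diagonally dominant function* (Ref. 1) if $(x_k-y_k)(F_k(x)-F_k(y))\ge c\|x-y\|_\infty^2$ for every $k$ with $|x_k-y_k|=\|x-y\|_\infty$.

(c) $F$ is a *uniform P-function* if $\max_k(x_k-y_k)(F_k(x)-F_k(y))\ge c\|x-y\|_2^2$.

Condition (b) is condition (a) for the max norm. Condition (a) for any weighted max norm implies (c). If $T$ is $\gamma$-Lipschitz with $\gamma<1$, then $I-T$ satisfies (a) with $c=1-\gamma$. For any $T$,

$$x\text{ solves VI}(X,I-T)\iff x=P_X(T(x)).\tag{2}$$

**Definition 2.2.** A sequence $\{x^\alpha\}\subset X$ is an *exceptional family* for VI$(X,F)$ if $\|x^\alpha\|\to\infty$ and there are scalars $\mu^\alpha>0$ with

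$$\nu^\alpha:=-F(x^\alpha)-\mu^\alpha x^\alpha\in N_X(x^\alpha).\tag{3}$$

Under the Slater condition, this is the notion of Ref. 1, where normal vectors are written with multipliers. The next lemma is Theorem 2.1 of Ref. 1 in the present notation.

**Lemma 2.1.** If $F:X\to R^n$ is continuous and VI$(X,F)$ has no exceptional family, then it has a solution.

**Proof.** Let $B_\alpha$ be the Euclidean ball of radius $\alpha$ about the origin. For large $\alpha$, its interior meets $X$, and the problem on the compact set $X\cap B_\alpha$ has a solution $x^\alpha$. The sum rule for normal cones gives (3) with $\mu^\alpha\ge0$, where $\mu^\alpha=0$ unless $\|x^\alpha\|_2=\alpha$. If some $\mu^\alpha$ vanishes, then $x^\alpha$ solves VI$(X,F)$. Otherwise we obtain an exceptional family. □

The following symmetry is classical; compare the invariance criteria in Ref. 17.

**Lemma 2.2.** For nonempty closed convex sets $C$ and $D$, we have $P_C(D)\subset D$ if and only if $P_D(C)\subset C$.

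**Proof.** Suppose that $P_C(D)\subset D$. Let $x\in C$ and $y=P_D(x)$. The point $P_C(y)$ lies in $D$ and is at least as close to $x$ as $y$ is, in the Euclidean norm. Hence $y=P_C(y)\in C$. The converse is symmetric. □

**Lemma 2.3.** Let $X$ be an intersection of closed convex sets whose projections are nonexpansive in $\|\cdot\|$. Then $P_X$ is nonexpansive in $\|\cdot\|$.

**Proof.** First let $X=X_1\cap\dots\cap X_r$. Let $x_\lambda(z)$ minimize

$$\|x-z\|_2^2+\lambda\sum_i\|x-P_{X_i}(x)\|_2^2.$$

The optimality condition is

$$(1+\lambda r)x_\lambda(z)=z+\lambda\sum_iP_{X_i}(x_\lambda(z)).$$

Subtracting the equations for $z$ and $z'$ and taking norms gives $\|x_\lambda(z)-x_\lambda(z')\|\le\|z-z'\|$. As $\lambda\to\infty$, the penalized minimizer $x_\lambda(z)$ tends to $P_X(z)$, which proves the finite case.

Any intersection of closed subsets of $R^n$ equals the intersection of a countable subfamily. Projections onto decreasing closed convex sets converge pointwise to the projection onto their nonempty intersection. The general case follows. □

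## 3. Conditions for Existence of a Solution

**Theorem 3.1.** Let $\|\cdot\|$ be a norm with closed unit ball $B$. The following conditions are equivalent:

(C1) for every Lipschitz strongly accretive $F:X\to R^n$, VI$(X,F)$ has no exceptional family;

(C2) for every Lipschitz strongly accretive $F:R^n\to R^n$, VI$(X,F)$ has a solution;

(C3) $\|P_K(w)\|\le\|w\|$ for all $w\in R^n$;

(C4) $P_B(K)\subset K$.

If $X=Q+K$ with $Q$ compact, in particular if $X$ is a polyhedron or a cone, then "Lipschitz" may be replaced by "continuous."

**Proof.** Conditions (C3) and (C4) are equivalent by Lemma 2.2 and homogeneity. Lemma 2.1 shows that (C1) implies (C2).

(C2) $\Rightarrow$ (C3). If (C3) fails, there is a $w$ with $\|w\|<1<\|P_K(w)\|$. Take $\xi\in J(P_K(w))$. We have

$$P_X(sw)/s\to P_K(w),\qquad s\to\infty.$$

Indeed, the left side is bounded and its cluster points lie in $K$. Comparison with $x^0+sP_K(w)\in X$, for a fixed $x^0\in X$, shows that each cluster point is a nearest point of $K$ to $w$.

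Hence there is an $s_0$ such that $\xi^TP_X(sw)>s$ for all $s\ge s_0$. The map

$$T(x)=\max\{\xi^Tx,s_0\}\,w$$

is $\|w\|$-Lipschitz, so $I-T$ is Lipschitz and strongly accretive. By (2), a solution of VI$(X,I-T)$ would satisfy $x=P_X(sw)$ with $s=\max\{\xi^Tx,s_0\}$. Then $\xi^Tx>s\ge\xi^Tx$, which is impossible.

(C3) $\Rightarrow$ (C1). If $d\in K$ and $\nu\in N_K(d)$, then $d=P_K(d+t\nu)$ for all $t>0$. Thus (C3) and (1) give

$$d\in K,\ \nu\in N_K(d)\ \Longrightarrow\ \xi^T\nu\ge0\text{ for some }\xi\in J(d).\tag{4}$$

Suppose that $\{x^\alpha\}$ is exceptional. Fix $x^0\in X$ and put $t_\alpha=\|x^\alpha-x^0\|$. Along a subsequence,

$$x^\alpha/t_\alpha\to d\in K,\qquad F(x^\alpha)/t_\alpha\to f,\qquad\mu^\alpha/(1+\mu^\alpha)\to\theta\in[0,1],$$

with $\|d\|=1$. Therefore,

$$\frac{\nu^\alpha}{(1+\mu^\alpha)t_\alpha}\to\nu:=-(1-\theta)f-\theta d.\tag{5}$$

We have $r^T\nu^\alpha\le0$ for $r\in K$, and $(x^\alpha-x^0)^T\nu^\alpha\ge0$. In the limit, these inequalities give $\nu\in N_K(d)$.

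Since $F$ is Lipschitz, $F(x^0+t_\alpha d)/t_\alpha$ also tends to $f$. Accretivity between $x^0+t_\alpha d$ and $x^0$ yields $\xi^Tf\ge c$ for every $\xi\in J(d)$. Thus $\xi^T\nu<0$ for every such $\xi$, contrary to (4).

Finally, let $X=Q+K$, and let $F$ be only continuous. Write $x^\alpha=y^\alpha+r^\alpha$ with $y^\alpha\in Q\subset X$ and $r^\alpha\in K$. Since $y^\alpha+K\subset X$, we have $\nu^\alpha\in N_K(r^\alpha)$. For every $\xi\in J(r^\alpha)$,

$$-\xi^T\nu^\alpha\ge c\|r^\alpha\|-\|F(y^\alpha)\|+\mu^\alpha(\|r^\alpha\|-\|y^\alpha\|).$$

The right side is eventually positive, again contrary to (4). □

**Corollary 3.1.**

(a) VI$(X,F)$ is solvable for all Lipschitz uniform diagonally dominant functions if and only if $\tau_1(K)\subset K$.

(b) VI$(X,F)$ is solvable for all Lipschitz uniform P-functions if and only if $K$ is rectangular.

In either case, the condition excludes exceptional families for the whole class.

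**Proof.** Part (a) is Theorem 3.1 for the max norm.

In (b), solvability implies (C4) for every weighted max norm. Thus $K$ is preserved by the projection onto every box $\prod_i[-r_i,r_i]$ with $r_i>0$. Given $d\in K$, take $r_i>|d_i|$ and let the other radii tend to zero. This gives $d_ie_i\in K$ for each $i$, so $K$ is rectangular.

Conversely, let $K$ be rectangular. An exceptional family gives $\nu\in N_K(d)$ as in (5). The uniform P-property gives an index $i$ with $d_if_i>0$, and hence $d_i\nu_i<0$. For a rectangular cone, however, $d_i\ne0$ forces $\nu_i=0$. □

**Example 3.1.** Let $S$ be a nonnegative matrix with row sums at most one. The cone $\{x:x\ge0,\ x\ge Sx\}$ is closed under truncation. Every continuous uniform diagonally dominant problem on it is therefore solvable. This fails on the half-space $x_1+x_2+x_3\ge0$, which contains $(2,-1,-1)$ but not its truncation $(1,-1,-1)$. In the space of symmetric matrices, the positive semidefinite cone satisfies (C3) for every unitarily invariant norm.

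We next remove the Lipschitz assumption for semialgebraic $X$. We use three standard facts (Refs. 18 and 19). Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. For large $t$, a semialgebraic function of $t$ is $C^1$, is constant or strictly monotone, and is zero or asymptotic to a nonzero multiple of a power of $t$.

The next lemma turns a curve of boundary points into an unsolvable problem.

**Lemma 3.1.** Let $(x(t),v(t))$ be a semialgebraic curve, defined for large $t$, with

$$x(t)\in X,\qquad-v(t)\in N_X(x(t)),\qquad x_1(t)=t,\qquad v_1(t)>0.$$

Let $\sigma$ be a polynomial with $\sigma'\ge1$ on $R$. Suppose that, for each $j\ge2$,

$$\sigma(t)-|x_j(t)|\to\infty\quad\text{or}\quad x_j(t)v_j(t)>0\text{ for all large }t.\tag{6}$$

Then VI$(X,F)$ is unsolvable for some continuous uniform P-function $F:R^n\to R^n$. If $\sigma(t)=t$, then $F$ can be taken uniform diagonally dominant.

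**Proof.** Put $\psi(s)=\int_0^s\sigma'(r)^2dr$. Choose an integer $M$ so large that $t^Mv_1(t)>\psi(t)$ for large $t$, and that

$$b_j(t):=t^Mv_j(t)-x_j(t)$$

tends to infinity with the sign of $v_j$ whenever $v_j$ is eventually nonzero. For $j\ge2$, let $\epsilon_j=1$ if $b_j$ is eventually nondecreasing, and let $\epsilon_j=-1$ otherwise. In both cases of (6),

$$a_j(t):=x_j(t)+\epsilon_j\sigma(t)\to\epsilon_j\infty.$$

Fix $t_0$ so that, on a neighborhood of $[t_0,\infty)$, the curve is $C^1$, each $a_j$ is strictly monotone, each $b_j$ is monotone, and $t^Mv_1>\psi$.

The function $A_j=b_j\circ a_j^{-1}$ is continuous and nondecreasing on the closed half-line $a_j([t_0,\infty))$. Extend it continuously to $R$ by a constant. Write points of $R^n$ as $(s,u)$ with $u=(u_2,\dots,u_n)$, and define

$$G_j(s,u)=u_j+A_j(u_j+\epsilon_j\sigma(s)),\qquad j\ge2.$$

For fixed $s$, the map $G(s,\cdot)$ is strongly monotone with modulus one. Moreover,

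$$G_j(x(t))=t^Mv_j(t),\qquad t\ge t_0.\tag{7}$$

Let $(s^+,u^+)=x(t_0+1)$. For $s\le t_0$, put

$$m(s)=1+\max_{s\le r\le t_0}\big(|\psi(r)|+\|G(r,u^+)\|_2^2\big),$$

and put $m(s)=m(t_0)$ for $s>t_0$. This function is continuous, positive, and nonincreasing. Define

$$\varphi=\psi-m,\qquad F(s,u)=(\varphi(s),G(s,u)).$$

We first check the class of $F$. Let $d=y-z$ and $D=|\sigma(y_1)-\sigma(z_1)|$, so that $D\ge|d_1|$. By the Cauchy–Schwarz inequality,

$$d_1(F_1(y)-F_1(z))\ge d_1(\psi(y_1)-\psi(z_1))\ge D^2.$$

If $j\ge2$ and $|d_j|\ge D$, the monotonicity of $A_j$ gives

$$d_j(F_j(y)-F_j(z))\ge d_j^2.$$

Hence $\max_id_i(F_i(y)-F_i(z))\ge\|d\|_\infty^2$, and $F$ is a uniform P-function. When $\sigma(t)=t$, we have $D=|d_1|$, and the two inequalities give Definition 2.1(b) with $c=1$.

Now suppose that $(s,u)$ solves VI$(X,F)$. If $s\le t_0$, then $s^+-s\ge1$, and strong monotonicity gives

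$$\begin{aligned}0&\le\varphi(s)(s^+-s)+G(s,u)^T(u^+-u)\\&\le\varphi(s)(s^+-s)+G(s,u^+)^T(u^+-u)-\|u^+-u\|_2^2\\&\le\varphi(s)(s^+-s)+\|G(s,u^+)\|_2^2/4.\end{aligned}$$

The last expression is negative by the choice of $m$. Thus $s>t_0$.

The vector $u$ solves the variational inequality for $G(s,\cdot)$ on the slice $\{u':(s,u')\in X\}$. By (7), so does $(x_2(s),\dots,x_n(s))$. That problem has at most one solution, so $(s,u)=x(s)$. Consequently,

$$F(x(s))=s^Mv(s)-\delta e_1,\qquad\delta=s^Mv_1(s)-\varphi(s)>0.$$

The function $t\mapsto v(s)^Tx(t)$ has a minimum at $t=s$, so $v(s)^T\dot x(s)=0$. Hence $F(x(s))^T\dot x(s)=-\delta<0$. For $t$ slightly larger than $s$, the point $x(t)$ violates the variational inequality at $x(s)$, a contradiction. □

Signed permutations of the coordinates preserve both classes of maps. The lemma therefore applies with any coordinate, of either sign, in place of $x_1$.

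**Theorem 3.2.** Let $X$ be semialgebraic. The following conditions are equivalent:

(C1) for every continuous uniform diagonally dominant $F:R^n\to R^n$, VI$(X,F)$ has no exceptional family;

(C2) for every such $F$, VI$(X,F)$ has a solution;

(C3) there is an $R>0$ such that, whenever $x\in X$, $\|x\|_\infty>R$, and $\nu\in N_X(x)$, some index $k$ satisfies

$$|x_k|\ge\|x\|_\infty-R,\qquad\nu_kx_k\ge0.$$

**Proof.** Lemma 2.1 shows that (C1) implies (C2).

(C3) $\Rightarrow$ (C1). Suppose that $x_k\ge\|x\|_\infty-R>0$. The $k$th coordinate of $x+Re_k$ has maximal modulus, so

$$F_k(x)\ge F_k(-Re_k)+c(x_k+R).$$

The case of negative $x_k$ is symmetric. Thus, when $\|x\|_\infty$ is large, $x_kF_k(x)>0$ for every $k$ with $|x_k|\ge\|x\|_\infty-R$. A distant member of an exceptional family would have $\nu_k^\alpha x_k^\alpha<0$ for all these indices, contrary to (C3).

(C2) $\Rightarrow$ (C3). If (C3) fails, select a violating pair $(x,\nu)$ semialgebraically as a function of $R$. After a signed permutation, $x_1=\|x\|_\infty>R$ for all large $R$. We may take $t=x_1$ as the parameter. Put $v=-\nu$, so that $v_1>0$.

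For $j\ge2$, the function $t-|x_j(t)|$ either tends to infinity or is bounded. In the second case it is eventually smaller than $R$, and so $x_jv_j>0$. Lemma 3.1 with $\sigma(t)=t$ now contradicts (C2). □

**Theorem 3.3.** Let $X$ be semialgebraic. The following conditions are equivalent:

(C1) for every continuous uniform P-function $F:X\to R^n$, VI$(X,F)$ has no exceptional family;

(C2) for every continuous uniform P-function $F:R^n\to R^n$, VI$(X,F)$ has a solution;

(C3) $X=\{x:\tau_R(x)\in X\}$ for some $R>0$.

The implications (C3) $\Rightarrow$ (C1) $\Rightarrow$ (C2) do not need semialgebraicity.

**Proof.** Lemma 2.1 shows that (C1) implies (C2).

(C3) $\Rightarrow$ (C1). Let $x,\mu,\nu$ satisfy (3), with $\|x\|_\infty>R$, and put $y=\tau_R(x)\in X$. For some $k$,

$$(x_k-y_k)(F_k(x)-F_k(y))\ge c\|x-y\|_2^2>0.$$

Then $|x_k|>R$, so $x\pm\delta e_k\in X$ for small $\delta$. Hence $\nu_k=0$ and $F_k(x)=-\mu x_k$. It follows that $(x_k-y_k)F_k(x)\le0$, and therefore $c\|x-y\|_2\le\|F(y)\|_2$. Since $y$ lies in a compact subset of $X$, this bounds $x$.

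(C2) $\Rightarrow$ (C3). We first show that there is an $R_0>0$ with

$$x\in X,\ \nu\in N_X(x),\ |x_k|>R_0\ \Longrightarrow\ \nu_kx_k\ge0.\tag{8}$$

Otherwise, after a signed permutation, there are pairs $(x,\nu)$ with $\nu_1<0$ and $x_1$ arbitrarily large. These values of $x_1$ form a semialgebraic set, which must contain a half-line. Selection gives a curve as in Lemma 3.1, with $v=-\nu$. Condition (6) holds for $\sigma(t)=t+t^N$ with $N$ odd and large, contrary to (C2).

Let $R>R_0$. We claim that truncating a single coordinate at level $R$ preserves $X$. If not, then, up to sign, some $x\in X$ has $x_k>R$ and $x-\delta e_k\notin X$ for all $\delta>0$. Put

$$y=P_X(x-\delta e_k),\qquad\nu=x-\delta e_k-y\ne0.$$

Then $\nu\in N_X(y)$ and

$$0\ge\nu^T(x-y)=\|\nu\|_2^2+\delta\nu_k.$$

Thus $\nu_k<0$. For small $\delta$ we also have $y_k>R_0$, contrary to (8). This proves the claim, and in particular $\tau_R(X)\subset X$.

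Suppose that a signed coordinate $\pm x_k$ is unbounded above on $X$. Truncating all the other coordinates shows that the corresponding vector $\pm e_k$ belongs to $K$. Enlarge $R$ so that it exceeds the supremum of each signed coordinate that is bounded above on $X$. If $\tau_R(x)\in X$, then $x-\tau_R(x)$ is a nonnegative combination of vectors $\pm e_k$ that belong to $K$. Hence $x\in X$. □

Every rectangular set satisfies (C3). In particular, the assumption $0\in X$ in Theorem 3.6 of Ref. 1 is unnecessary.

**Example 3.2.** Let $X=\{x\in R^2:x_1\ge x_2^2\}$. Its recession cone is rectangular, so every Lipschitz uniform P-function gives a solvable problem. At $(t^2,t)$, the normal $(-1,2t)$ violates condition (C3) of Theorem 3.2 for large $t$. Hence some continuous uniform diagonally dominant problem on $X$ is unsolvable. The Lipschitz assumption in Theorem 3.1 cannot be dropped for general sets.

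## 4. Conditions for Uniqueness of the Solution

In this section, $X$ is again an arbitrary nonempty closed convex set. Let $V$ be the subspace parallel to its affine hull. We call a subspace $W$ *admissible* for $\|\cdot\|$ if the orthogonal projection $P_W$ has operator norm at most one.

**Theorem 4.1.** For any norm, the following conditions are equivalent:

(C1) for every continuous strongly accretive $F:X\to R^n$, VI$(X,F)$ has exactly one solution and no exceptional family;

(C2) for every affine strongly accretive $F:R^n\to R^n$, VI$(X,F)$ has at most one solution;

(C3) $P_X$ is nonexpansive in $\|\cdot\|$;

(C4) $V$ is admissible, and $X$ is the intersection of its affine hull with a family of half-spaces $\{x:a^Tx\le\beta\}$, where $0\ne a\in V$ and $V\cap a^\perp$ is admissible.

**Proof.** Clearly, (C1) implies (C2).

(C2) $\Rightarrow$ (C3). Suppose that $x=P_X(z)$ and $x'=P_X(z')$ satisfy $\|x-x'\|>\|z-z'\|$. Take $\xi\in J(x-x')$ and set

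$$T(u)=z'+\frac{\xi^T(u-x')}{\|x-x'\|}(z-z').\tag{9}$$

This affine map has Lipschitz constant $\|z-z'\|/\|x-x'\|<1$. It sends $x$ to $z$ and $x'$ to $z'$. By (2), both $x$ and $x'$ solve VI$(X,I-T)$.

(C3) $\Rightarrow$ (C1). Let $\nu\in N_X(x)$ and $\nu'\in N_X(y)$. Applying (C3) to $x+t\nu$ and $y+t\nu'$, and using (1), we obtain

$$\xi^T(\nu-\nu')\ge0\quad\text{for some }\xi\in J(x-y).\tag{10}$$

If $x$ and $y$ are solutions, take $\nu=-F(x)$ and $\nu'=-F(y)$. Then (10) gives $c\|x-y\|\le0$, which proves uniqueness.

Next, let $x,\mu,\nu$ satisfy (3). Take $y=P_X(0)$ and $\nu'=-\mu y\in N_X(y)$. Then (10) gives

$$\xi^TF(x)\le-\mu\|x-y\|\le0,$$

whence $c\|x-y\|\le\|F(y)\|$. There is therefore no exceptional family, and Lemma 2.1 gives a solution.

(C3) $\Rightarrow$ (C4). For $x\in X$ and $t>0$, the projection onto $(X-x)/t$ is nonexpansive. As $t\downarrow0$, these sets increase, and their projections converge pointwise to the projection onto the tangent cone at $x$. That projection is nonexpansive as well.

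At a relative interior point, the tangent cone is $V$, so $V$ is admissible. At a relative boundary point with a unique unit normal $a\in V$, the tangent cone is $\{h\in V:a^Th\le0\}$. Its projection equals $P_{V\cap a^\perp}$ on the open half-space $a^Th>0$. Hence $V\cap a^\perp$ is admissible. Within its affine hull, $X$ is the intersection of the supporting half-spaces at such points (Ref. 20, Theorem 18.8).

(C4) $\Rightarrow$ (C3). The projection onto the affine hull is nonexpansive. The projection onto its intersection with one of the half-spaces is continuous and piecewise affine, with linear parts $P_V$ and $P_{V\cap a^\perp}$. It is therefore nonexpansive too. Lemma 2.3 completes the proof. □

**Definition 4.1.** An *octagon* is a polyhedron defined by inequalities of the forms $\pm x_i\le\beta$ and $\pm x_i\pm x_j\le\beta$, with arbitrary real right-hand sides.

The next lemma is a special case of the theory of contractive projections (Ref. 21). We include a direct proof.

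**Lemma 4.1.** Let $1\le p\le\infty$ and $p\ne2$. Every subspace $W$ that is admissible for $\|\cdot\|_p$ is defined by equations of the forms $x_i=0$ and $x_i=\pm x_j$.

**Proof.** Since $P_W$ is symmetric, $W$ is also admissible for the conjugate exponent. If $p\in\{1,\infty\}$, the absolute row and column sums of $P_W$ are at most one, and the Hölder inequality gives admissibility for $p=3$. We may thus assume that $2<p<\infty$.

A vector $x\in W$ minimizes $\|\cdot\|_p$ on $x+W^\perp$. Hence the vector with entries $\operatorname{sign}(x_i)|x_i|^{p-1}$ lies in $W$. For $x\ne0$, iterate this operation starting from $x/\|x\|_\infty$. The limit $\hat x\in W$ has entries $\operatorname{sign}(x_i)$ where $|x_i|=\|x\|_\infty$, and zero elsewhere.

It follows that every nonzero vector of minimal support in $W$ is a multiple of a vector with entries $0,\pm1$. Let $s$ and $s'$ be two such sign vectors whose supports meet. After changing the sign of $s'$ if necessary, they agree at a nonzero entry. For $x=s+s'$, the vector $\hat x$ is supported where $s_i=s_i'\ne0$. Minimality forces $s=s'$.

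The vectors of minimal support span $W$. Thus $W$ is spanned by sign vectors with disjoint supports, and the assertion follows. □

**Theorem 4.2.** Let $1\le p\le\infty$ and $p\ne2$. The conditions of Theorem 4.1 hold for $\|\cdot\|_p$ if and only if $X$ is an octagon. In particular, VI$(X,F)$ has exactly one solution for every continuous uniform diagonally dominant $F:X\to R^n$ if and only if $X$ is an octagon.

**Proof.** Assume (C4). By Lemma 4.1, the affine hull of $X$ is an octagon. Each subspace $V\cap a^\perp$ is defined by equations as in that lemma. One of these equations does not hold identically on $V$, and by dimension it alone cuts $V\cap a^\perp$ out of $V$. Thus, on the affine hull, each inequality in (C4) is equivalent to one of those in Definition 4.1. Only finitely many normals occur, so $X$ is an octagon.

Conversely, let $a$ be $e_i$ or $e_i\pm e_j$ with $i\ne j$. The reflection in $a^\perp$ is a signed permutation, and $P_{a^\perp}$ is the average of this reflection and the identity. Hence each defining half-space of an octagon has a nonexpansive projection. Lemma 2.3 gives (C3). □

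Thus the diagonal dominance theorem of Ref. 1 extends, with uniqueness, to order constraints $x_i\le x_j$, bounded differences, and pairwise capacities. No other closed convex sets can be added. For P-functions, uniqueness allows no extension at all.

**Theorem 4.3.** VI$(X,F)$ has exactly one solution for every continuous uniform P-function $F:X\to R^n$ if and only if $X$ is rectangular.

**Proof.** Sufficiency is classical (Refs. 4 and 6). Existence also follows from Theorem 3.3 and Lemma 2.1. Two solutions $x,y$ on a rectangular set satisfy $(x_i-y_i)(F_i(x)-F_i(y))\le0$ for every $i$, and so they coincide.

For necessity, let $x,y\in X$, $\nu\in N_X(x)$, and $d=x-y$. Suppose that $\nu_id_i<0$ for some $i$, and put

$$M=I-(\nu+d)e_i^T/d_i.$$

Every principal minor of $M$ equals $1$ or $-\nu_i/d_i>0$. Hence $M$ is a P-matrix, and $F(u)=M(u-y)$ is a uniform P-function. Since $F(y)=0$ and $F(x)=-\nu$, there are two solutions.

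Uniqueness therefore implies $\nu_i(y_i-x_i)\le0$ for all $y\in X$ and all $i$. Let $z$ belong to the smallest rectangular set containing $X$. Take $x=P_X(z)$ and $\nu=z-x$. Each $z_i$ is a limit of $i$th coordinates of points of $X$, so $\nu_i^2\le0$. Thus $z\in X$. □

## 5. Conditions for Tractability

We now use the max norm. An *$\varepsilon$-solution* of VI$(X,F)$ is a point $x\in R^n$ with

$$\|x-P_X(x-F(x))\|_\infty\le\varepsilon.$$

We need three known results.

(R1) The following problem, Pure-Circuit, is PPAD-complete (Ref. 14). Each node of a finite set is the output of exactly one gate, and must be assigned a value in $\{0,1,\perp\}$. Each gate involves three distinct nodes. A NOR gate has two inputs and one output. Its output must be $1$ if both inputs are $0$, and must be $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

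(R2) There are constants $\lambda,\varepsilon_0>0$ with the following property (Ref. 15). Any deterministic algorithm that finds a point with $\|h(s)-s\|_\infty\le\varepsilon_0$, for every $\lambda$-Lipschitz map $h$ of $[0,1]^r$ into itself, needs $2^{\Omega(r)}$ evaluations of $h$ in the worst case.

(R3) For a max-norm contraction of $[0,1]^n$ into itself, a point with fixed-point residual at most $\varepsilon$ can be found deterministically with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ (Ref. 16).

Fix a compact convex set $Y\subset R^k$ with at least two points. Let $\rho(Y)$ be the Lipschitz constant of $P_Y$ in the max norm. Then $1\le\rho(Y)\le\sqrt k$. By Theorem 4.2,

$$\rho(Y)=1\iff Y\text{ is an octagon}.\tag{11}$$

Suppose that $\gamma\rho(Y)>1$. We use copies of $Y$ to amplify and to rectify scalar signals.

The number $\rho(Y)$ is the essential supremum of the norm of the Jacobian of $P_Y$. Hence there are $0<\gamma'<\gamma$, a point $z^1$ at which $P_Y$ is differentiable, an index $j$, and $w^1\in\{-1,1\}^k$ such that

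$$a:=\gamma'\big(\nabla P_Y(z^1)w^1\big)_j>1.$$

Next, fix $y^0\in Y$, and let $z^0$ be a point of $Y$ at maximal Euclidean distance from $y^0$. Put $w^0=(y^0-z^0)/\|y^0-z^0\|_\infty$. Then $(w^0)^T(y-z^0)\ge0$ for all $y\in Y$. With $t_+=\max\{t,0\}$, it follows that

$$P_Y(z^0+tw^0)=z^0+t_+w^0,\qquad t\le\|y^0-z^0\|_\infty.\tag{12}$$

Put $b=\gamma'\|w^0\|_2^2/\|w^0\|_1>0$.

Let $X=Y^m$ and $\eta>0$. We declare each block $x^i\in R^k$ to be an *amplifier* or a *rectifier*. A block has a *signal* $s_i$ and an *input* $u_i$, which is a prescribed function of the signals. The signals and the map $T=(T^1,\dots,T^m)$ are defined by

$$\begin{aligned}&\text{amplifier:}&&s_i=\big(x^i-P_Y(z^1)\big)_j/\eta,&&T^i(x)=z^1+\gamma'\eta u_iw^1;\\&\text{rectifier:}&&s_i=(w^0)^T(x^i-z^0)/(\eta\|w^0\|_1),&&T^i(x)=z^0+\gamma'\eta u_iw^0.\end{aligned}$$

Each signal is $(1/\eta)$-Lipschitz in $x$. If every input is $1$-Lipschitz in the vector of signals, then $T$ is $\gamma'$-Lipschitz.

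A *chain of length $N$ fed by $g$* consists of $N$ amplifiers. The first has input $a^{-N}g$, and each later one has the preceding signal as its input.

**Lemma 5.1.** Given $H>1$ and $\delta>0$, there is an $\eta\in(0,1]$, independent of $m$ and of the inputs, such that the following hold at every $(\eta\delta/2)$-solution of VI$(X,I-T)$:

(a) an amplifier with $|u_i|\le H$ satisfies $|s_i-au_i|\le\delta$;

(b) a rectifier satisfies $s_i\ge-\delta$, and also $|s_i-b(u_i)_+|\le\delta$ if $u_i\le H$;

(c) if $Na^N\delta\le1$ and $|g|\le H-1$, the last signal of a chain of length $N$ fed by $g$ is within $Na^N\delta$ of $g$.

**Proof.** Replacing $x^i$ by $P_Y(T^i(x))$ changes its signal by at most $\delta/2$. For an amplifier, differentiability at $z^1$ shows that the new signal is within $\delta/2$ of $au_i$, uniformly for $|u_i|\le H$, once $\eta$ is small. For a rectifier, the new signal is nonnegative. By (12), it equals $b(u_i)_+$ when $u_i\le H$ and $\gamma'\eta H\le\|y^0-z^0\|_\infty$. This proves (a) and (b).

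By induction, the $i$th signal of a chain is within $\delta(1+a+\dots+a^{i-1})$ of $a^{i-N}g$. This error is at most $Na^N\delta\le1$, so (a) applies at the next step. This proves (c). □

**Theorem 5.1.** Fix $\gamma>0$ and a compact convex set $Y$ of max-norm diameter $\Delta>0$. Consider the problems VI$(Y^m,F)$ with

$$F(x)=x-Ax-q,\qquad\|A\|_\infty\le\gamma.$$

(a) If $\gamma\rho(Y)\le1$ and $0<\varepsilon\le\Delta$, an $\varepsilon$-solution can be found in $O((\Delta/\varepsilon)\log(2\Delta/\varepsilon))$ projection steps. If $\gamma\rho(Y)<1$, the solution is unique, and projection steps converge to it with ratio $\gamma\rho(Y)$.

(b) If $\gamma\rho(Y)>1$, some instance has more than one solution. Moreover, there is an $\varepsilon>0$, depending only on $Y$ and $\gamma$, such that finding an $\varepsilon$-solution for given $m$ and rational $A,q$ is PPAD-hard.

**Proof.** (a) The map $G(x)=P_X(Ax+q)$ is $\gamma\rho(Y)$-Lipschitz. This proves the second assertion. For the first, take $x^0\in X$ and $\theta=\varepsilon/(2\Delta)$, and iterate

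$$x^{t+1}=(1-\theta)G(x^t)+\theta x^0.$$

Then $\|x^{t+1}-x^t\|_\infty\le(1-\theta)^t\Delta$, so

$$\|x^t-G(x^t)\|_\infty\le(1-\theta)^t\Delta+\theta\Delta.$$

(b) Choose $z,z'$ with $\gamma\|P_Y(z)-P_Y(z')\|_\infty>\|z-z'\|_\infty$. Formula (9) gives an instance with two solutions.

For hardness, take an instance of Pure-Circuit. Choose $N\ge1$ with $a^N\ge8/b^2$, and put $H=2+15/b$. Choose $\delta>0$ with

$$Na^N\delta\le1,\qquad\delta(1+1/b+bNa^N)\le1/10,$$

and take $\eta$ from Lemma 5.1.

To each node $v$, assign a chain of length $N$ and two rectifiers. The input of the first rectifier is the last signal of the chain. The input of the second is one minus the signal of the first. Let $Z_v$ be the signal of the second rectifier divided by $b$.

If $v$ is the output of a NOR gate with inputs $u,u'$, put

$$h_v=2-4Z_u-4Z_{u'}.$$

If $v,v'$ are the outputs of a PURIFY gate with input $u$, put

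$$h_v=4Z_u-1,\qquad h_{v'}=4Z_u-2.$$

Feed the chain of each node $v$ by $(1-h_v)/b$. By the choice of $N$, all inputs are affine and $1$-Lipschitz in the signals. Hence $T(x)=Ax+q$ with $\|A\|_\infty\le\gamma'$.

Consider an $(\eta\delta/2)$-solution. Every first rectifier has signal at least $-\delta$, whatever its input. Every second rectifier therefore has input at most $1+\delta$. Lemma 5.1(b) gives $-1\le Z_v\le2$ for all nodes, and so $|1-h_v|\le15$.

Parts (c) and (b) of the lemma now apply to each node. The signal of its first rectifier is within $\delta(1+bNa^N)$ of $(1-h_v)_+$. Since $(1-(1-h)_+)_+=\min\{1,h_+\}$, we obtain

$$|Z_v-\min\{1,(h_v)_+\}|\le1/10.\tag{13}$$

Assign to $v$ the value $0$ if $Z_v\le1/10$, the value $1$ if $Z_v\ge9/10$, and $\perp$ otherwise. By (13), $Z_v\ge-1/10$ for every node. Also, $h_v\le0$ forces the value $0$, and $h_v\ge1$ forces the value $1$.

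At a NOR gate, two inputs of value $0$ give $h_v\ge1$, and an input of value $1$ gives $h_v\le0$. At a PURIFY gate, an input of value $0$ or $1$ is copied to both outputs. Furthermore, $Z_u\ge1/2$ gives $h_v\ge1$, while $Z_u\le1/2$ gives $h_{v'}\le0$. Thus all gates are satisfied.

It remains to make the data rational. Put $\varepsilon=\eta\delta/4$. The entries of $A$ and $q$ come from a finite list of constants depending only on $Y$ and $\gamma$, and each row of $A$ has at most $2k$ nonzero entries. Replace the nonzero constants by fixed rational approximations. If these are close enough, then $\|A\|_\infty\le\gamma$, and each block of $T(x)$ changes by at most $\varepsilon$ in the Euclidean norm whenever $x$ is within max-norm distance one of $Y^m$. An $\varepsilon$-solution of the rounded problem is then a $2\varepsilon$-solution of the original one. The reduction takes polynomial time, and (R1) completes the proof. □

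**Theorem 5.2.**

(a) Let $X$ be an octagon. Let $F:R^n\to R^n$ be $L$-Lipschitz and uniform diagonally dominant with constant $c$. The iteration $x\mapsto P_X(x-F(x)/L)$ converges to the unique solution with ratio $1-c/L$. If $X$ lies in a given cube of side $\Delta$, a point within distance $\varepsilon$ of the solution can be found with a number of evaluations of $F$ polynomial in $n$ and $\log(2+L\Delta/(c\varepsilon))$.

(b) Let $Y$ be a nonempty compact convex set that is not an octagon. There are $c,\varepsilon>0$, depending only on $Y$, for which the following holds for $2$-Lipschitz uniform diagonally dominant functions with constant $c$. Finding an $\varepsilon$-solution of VI$(Y^m,F)$ is PPAD-hard for rational affine $F$. For general $F$ in this class, any deterministic algorithm needs $2^{\Omega(m)}$ evaluations in the worst case.

**Proof.** (a) Let $d=x-y$ and $r=\|d\|_\infty>0$. Fix an index $i$ and put $x'=x+(r-d_i)e_i$. Diagonal dominance and the Lipschitz bound give

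$$F_i(x')-F_i(y)\ge cr,\qquad F_i(x')-F_i(x)\le L(r-d_i).$$

Hence

$$d_i-(F_i(x)-F_i(y))/L\le(1-c/L)r.$$

Exchanging $x$ and $y$ shows that $I-F/L$ is $(1-c/L)$-Lipschitz. By Theorem 4.2, so is its composition with $P_X$. This composition maps the cube into itself. A point with fixed-point residual at most $c\varepsilon/L$ is within $\varepsilon$ of the solution, so (R3) gives the bound on evaluations.

(b) By (11), we can choose $\gamma$ with $1/\rho(Y)<\gamma<1$. Put $c=1-\gamma$. For every $\gamma$-Lipschitz $T$, the map $I-T$ belongs to the stated class. Theorem 5.1(b) gives the PPAD-hardness.

For the lower bound on evaluations, let $h$ be as in (R2). Choose $N\ge1$ with $a^N\ge\lambda$. Apply Lemma 5.1 with $H=2$ and $Na^N\delta\le\min\{1,\varepsilon_0\}$. Use $r=\lfloor m/N\rfloor$ chains of length $N$, and let any remaining blocks be amplifiers with input zero.

Let $S\in R^r$ be the vector of last signals of the chains, and let $\bar S$ be its projection onto $[0,1]^r$. Feed the $i$th chain by $h_i(\bar S)$. All inputs are $1$-Lipschitz in the signals, and one evaluation of $F=I-T$ uses one evaluation of $h$. At an $(\eta\delta/2)$-solution,

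$$\|\bar S-h(\bar S)\|_\infty\le\|S-h(\bar S)\|_\infty\le\varepsilon_0.$$

The lower bound follows from (R2). Finally, take the smaller of the two accuracies obtained. □

**Example 5.1.** Let $Y$ be the probability simplex in $R^k$, with $k\ge2$. The projection $P_Y$ is piecewise affine. On the region that projects onto a face with $r$ vertices, its linear part is $I-\mathbf 1\mathbf 1^T/r$ on the corresponding $r$ coordinates and zero elsewhere. Hence

$$\rho(Y)=2-2/k,$$

and the threshold in Theorem 5.1 is $\gamma=k/(2k-2)$. For $k=2$, every fixed $\gamma<1$ gives a linearly convergent method. For $k=3$, the problem is already PPAD-hard for every $\gamma>3/4$.

## 6. Conclusions

The rectangular sets of Ref. 1 combine properties that are distinct for general feasible sets. Existence is governed by the shape of the set at infinity. For Lipschitz maps, and for continuous maps on semialgebraic sets, exceptional families detect exactly the sets on which diagonal dominance or the P-property guarantees a solution. Uniqueness under diagonal dominance holds exactly on octagons, and on powers of a compact convex set the same condition separates easy well-conditioned problems from hard ones.

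Two questions are not settled here. We have no existence criterion for non-Lipschitz maps on all closed convex sets. Also, the logarithmic dependence on $L/c$ in Theorem 5.2(a) bounds only the number of evaluations, and we do not claim a corresponding bound on the running time.
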